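# Hardness of Approximate Data Allocation in Distributed Database Systems

Claude

*Autonomous unpublished manuscript*

Apers proved that, under static processing schedules, finding a nonredundant data allocation of minimum total transmission cost is NP-hard. We study how closely this minimum can be approximated in his model, in which a schedule contains forking graphs as well as point-to-point transmissions.

Our lower bounds assume the Unique Games Conjecture, for which a proof has recently been announced. For every fixed number $k\ge3$ of sites, it is NP-hard to approximate the minimum within any factor below $4(k-1)/(3k-2)$. For a sufficiently large fixed number of sites, any given factor below $1+8/(3\mathrm e^2+1)=1.3453\ldots$ is NP-hard. The best earlier bounds, inherited from Multiway Cut under the same assumption, were $12/11$ for three sites and $1.2325$ for many sites. The new bounds use forking graphs and do not apply to Multiway Cut itself.

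For three sites we give, unconditionally, a deterministic polynomial-time algorithm with ratio $8/7$. This matches the lower bound.

Categories and Subject Descriptors: C.2.4 [**Computer-Communication Networks**]: Distributed Systems; F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems; H.2.2 [**Database Management**]: Physical Design

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Approximation threshold, forking graph, hypergraph partitioning, multiway cut

## 1. INTRODUCTION

The traffic in a distributed database depends on where its fragments are stored. Fragments that exchange much data should share a site, while each is also drawn toward the sites of its users. Apers [2] represented these demands by a processing-schedules graph. His central complexity result [2, Theorem 3] says that, with static schedules, it is NP-complete to decide whether some nonredundant allocation meets a given bound on the total transmission cost.

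That theorem concerns exact solutions, and its proof uses an unbounded number of sites. A designer usually has few sites and would accept an allocation that is nearly optimal. We therefore ask which approximation ratios can be guaranteed for a given number $k$ of sites.

If every transmission has one recipient, the problem is Multiway Cut, which has been studied for decades. The model of [2], however, also contains *forking graphs*, which send the same data to several nodes and pay once for each remote site reached. To our knowledge, all earlier lower bounds for the model come from instances without them. We show that forking graphs make the problem harder.

The results are the following. The first two assume the Unique Games hypothesis stated in Section 3.2.

- For every fixed $k\ge3$, approximation within any factor below
$$\alpha_k=\frac{4(k-1)}{3k-2}$$
is NP-hard (Theorem 2).
- Any factor below $1+8/(3\mathrm e^2+1)=1.3453\ldots$ is NP-hard once the fixed number of sites is large enough (Theorem 3).
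- For three sites, the ratio $\alpha_3=8/7$ is attained in deterministic polynomial time (Theorem 4).

Under the hypothesis, the three-site case is thus settled. For $k\ge4$ we do not determine the best ratio.

Section 2 reviews earlier work, and Section 3 states the problem. Section 4 introduces the graphs used for the lower bounds and estimates the cost of allocating them. Section 5 derives the hardness results, and Section 6 presents the algorithm. The reduction from Unique Games is placed in the Appendix.

## 2. OVERVIEW OF PREVIOUS RESEARCH ON ALLOCATION AND MULTIWAY CUT

Dahlhaus et al. [10] showed that Multiway Cut is APX-hard already for three terminals. Călinescu, Karloff, and Rabani [7] introduced a linear relaxation that places the nodes in a simplex. Manokaran et al. [15] proved that, under the Unique Games Conjecture [14], no polynomial-time algorithm beats the integrality gap of this relaxation unless P = NP.

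For three terminals the gap is $12/11$, and there are algorithms with this ratio [9, 13]. For $k$ terminals, Freund and Karloff [12] gave the lower bound $8/(7+\frac1{k-1})$, which Angelidakis, Makarychev, and Manurangsi [1] raised to $6/(5+\frac1{k-1})$. For large $k$ the subsequent bounds are $1.20016$ by Bérczi et al. [3], $1.22232$ by Brakensiek et al. [5], and $1.2325$ by Chakarov and Makarychev [8].

On the algorithmic side, Brakensiek et al. [4] achieve $1.2787$ for all $k$, and smaller ratios for small $k$. Our lower bound $\alpha_k$ happens to equal the earlier approximation ratio of Buchbinder, Naor, and Schwartz [6] for Multiway Cut.

With forking graphs, the allocation problem is hypergraph partitioning with terminals under the "connectivity minus one" cost. This is a case of submodular multiway partition [19], so the ratio $2-2/k$ is achievable [11]. For three sites that ratio is $4/3$. Ene, Vondrák, and Wu [11] also prove matching hardness when a cut hyperedge is paid for only once. That is a different cost, and their bound does not carry over to ours.

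We borrow several tools from this literature:

- Averaging over the faces of a simplex comes from [1, 12]. Our proper faces are those on which the allocation is a non-opposite cut in the sense of [1].
- Sperner labelings were used for related problems in [3, 16].
- The conversion of a gap into hardness follows [11, 15]. We include a proof for completeness and claim no novelty for it.
- Mixing corner cuts with cuts through a random point is the idea behind the $12/11$ algorithms [9, 13].

The new ingredients are the box graphs, the inequalities of Section 4, and the rounding distribution of Section 6 with its analysis for forks of arbitrary size.

## 3. THE ALLOCATION PROBLEM USING STATIC SCHEDULES

### 3.1 Allocations and Their Cost

A *processing-schedules graph* $G$ has nodes $PhS_1,\dots,PhS_k$ for the physical sites, and further nodes called *virtual sites*. We let each virtual site hold a different fragment, so all allocations are nonredundant. An *allocation* is a map $f$ from the nodes to $[k]=\{1,\dots,k\}$ with $f(PhS_i)=i$. We call $f(v)$ the *label* of $v$.

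A forking graph, or *fork* for short, consists of a notification node and a set of receiving nodes. Its weight is the amount of data sent multiplied by the frequency of sending. By the rules of [2, Sections 4.3 and 5.2], receiving nodes at one site share a transmission, and those at the site of the notification node need none. A fork with node set $Z$ therefore requires
$$\operatorname{cost}_f(Z)=|f(Z)|-1$$
transmissions, whichever of its nodes is the sender. An ordinary edge is a fork with two nodes.

Weights $w_Z$ are nonnegative rationals. The *total transmission cost* of $f$ is $\sum_Z w_Z\operatorname{cost}_f(Z)$, and $\mathrm{OPT}(G)$ is its minimum. The *allocation problem* asks for an allocation of minimum cost.

We allow physical sites to belong to forks. This is only a convenience: each physical site can be represented in forks by a new virtual site, tied to it by a sufficiently heavy edge, without changing the optimum.

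*Example 1.* Take three physical sites and virtual sites $v_{12},v_{13},v_{23}$. Join $v_{ij}$ to $PhS_i$ and to $PhS_j$ by edges of weight 2. For each $i$, add the fork $\{PhS_i,v_{12},v_{13},v_{23}\}$ with weight 1.

If every $v_{ij}$ has label $i$ or $j$, the edges cost 6. The virtual sites then use at least two labels, so the forks cost at least 4. Otherwise the edges cost at least 8 and the forks at least 2. Placing all virtual sites together costs 10, so $\mathrm{OPT}=10$.

### 3.2 The Complexity Assumption

A *unique game* is a bipartite graph with a permutation $\pi_{ab}$ of $[R]$ on each edge $(a,b)$. An assignment $\lambda$ of elements of $[R]$ to the vertices *satisfies* $(a,b)$ if $\pi_{ab}(\lambda(b))=\lambda(a)$. The *value* of the game is the largest fraction of edges that one assignment satisfies.

**HYPOTHESIS UG.** *For every $\eta\in(0,1/2)$ there is an $R$ for which it is NP-hard to distinguish unique games of value at least $1-\eta$ from those of value at most $\eta$.*

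This is Khot's conjecture [14]. A proof is presented in the recent preprint [18, Theorem 1.1]. We have not verified that proof, so we name the hypothesis wherever it is needed. Given the theorem of [18], it can be dropped from all our statements.

## 4. BOX GRAPHS AND THE COST OF THEIR ALLOCATIONS

### 4.1 Representation

Fix a positive integer $n$, and let
$$D=\{v\in\mathbb Z_{\ge0}^k: v_1+\dots+v_k=n\}.$$
The *corner* with $v_i=n$ is $PhS_i$. All other points are virtual sites. Two points are *adjacent* if one arises from the other by moving a unit from one coordinate to another. For $S\subseteq[k]$, the *face* $D_S$ consists of the points whose coordinates outside $S$ vanish.

For $x\in D$, the *box with center $i$* is
$$B_i(x)=\{v\in D: v_j\le x_j\text{ for all }j\ne i\}.$$
It contains $x$ and $PhS_i$. It lies in $D_S$ whenever $x\in D_S$ and $i\in S$. Its *price* is $(n-x_i)/n$.

A *box graph* is a processing-schedules graph on $D$ whose forks are boxes. Its price $P(G)$ is the weighted sum of their prices. Example 1 is a box graph with $n=2$ and price 9.

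**THEOREM 1.** *Assume Hypothesis UG. Let $G$ be a box graph with $k$ physical sites and $P(G)>0$, and let $1\le\rho<\mathrm{OPT}(G)/P(G)$. Then it is NP-hard to approximate the allocation problem with $k$ sites within $\rho$, even if every fork has at most $|D|$ nodes.*

PROOF. The reduction is given in the Appendix. □

Example 1 already gives the bound $10/9$, which exceeds $12/11$. To obtain more, we estimate the cost of two families of boxes under an arbitrary allocation $f$.

Labels outside $S$ are called *foreign* to $S$. We write $S-i$ for $S\setminus\{i\}$ and use the following quantities:

- $F(S)$ is the number of foreign labels that occur on $D_S$.
- $c(S)$ is the fraction of nodes of $D_S$ whose labels belong to $S$.
- $s(S)$ is the number of $i\in S$ such that label $i$ occurs on $D_{S-i}$.

We call $S$ *proper* if $s(S)=0$. Note that $c(S)\ge1-F(S)$.

Let $F_m,c_m,s_m$ be the averages of these quantities over all sets of size $m$. If $S$ is a random $m$-set and $i$ is a random member, then, given $S-i$, the element $i$ is uniform among the $k-m+1$ labels foreign to $S-i$. Hence
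$$s_m=\frac{m\,F_{m-1}}{k-m+1}.\tag{1}$$

### 4.2 Three Boxes with a Common Node

From now on let $n=3h$, and put $\gamma=h/(2h+1)<1/2$. Let $|S|=3$, and rename its elements $1,2,3$. Define $X\subseteq D_S$ by
$$X=\{(a,\,a+h,\,2h-2a):0\le a\le h\}\ \cup\ \{(a,\,a-h-1,\,4h+1-2a):h<a\le2h\}.$$
If $x$ is uniform on $X$, each of its coordinates is uniform on $\{0,\dots,2h\}$. Put
$$T_S=\mathbb E_{x\in X}\sum_{i\in S}\operatorname{cost}_f(B_i(x)).$$
The three boxes belonging to any $x$ have total price 2.

We use Sperner's lemma in the following form. Suppose that each node $v$ of $D_S$ receives a color $i\in S$ with $v_i>0$. Then some *cell*, that is, some set of three pairwise adjacent nodes, has all three colors.

**LEMMA 1.** *Every set $S$ of size 3 satisfies $T_S\ge2+\gamma F(S)$. If $S$ is proper, then $T_S\ge2+\gamma(F(S)+1)$.*

PROOF. We work inside $D_S$ and begin with three observations.

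(a) The three boxes of $x$ together cost at least 2, because $B_i(x)$ contains the labels $i$ and $f(x)$. They cost at least 3 if $f(x)$ is foreign.

(b) Let $C$ be an adjacent pair or a cell. Then, with probability at least $\gamma$, one of the three boxes contains $C$.

To see this, let $r$ be the coordinatewise maximum of $C$, so that $n<r_1+r_2+r_3\le n+2$. Let $H$ count the indices $j$ with $x_j\ge r_j$. Then $H\le2$ and
$$\mathbb E H\ge3-\frac{3h+2}{2h+1}=1+\gamma.$$
So $H=2$ with probability at least $\gamma$. In that event the box centered at the remaining index contains $C$.

(c) Suppose that a foreign label $p$ and another label $q$ occur on adjacent nodes. To *merge* $p$ into $q$ is to replace $p$ by $q$ throughout $D_S$. No box becomes more expensive, and each box containing the adjacent pair becomes cheaper by 1. By (b), a merge lowers $T_S$ by at least $\gamma$. It lowers $F(S)$ by exactly 1.

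Since $D_S$ is connected, any foreign label that occurs can be merged into some other label. Removing all foreign labels in this way and applying (a) proves the first assertion.

Now let $S$ be proper. Merging two foreign labels preserves properness. By (c), we may therefore assume that distinct foreign labels never occur on adjacent nodes. Call a connected component of the nodes with foreign labels a *region*. Each region has a single label.

*Case I. Some region $K$ meets all three sides $v_j=0$.* Merge away the $F(S)-1$ foreign labels other than that of $K$. We claim that the three boxes of any $x$ then cost at least 3.

The region has a node with $v_3=0$. This node has $v_1\ge x_1$ or $v_2\ge x_2$; say the former. The region also has a node with $v_1=0$, so by connectedness it has one with $v_1=x_1$. That node has $v_2\le x_2$ or $v_3\le x_3$, and hence lies in $B_3(x)$ or $B_2(x)$.

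If $f(x)\in S$, the labels of $S$ alone account for cost 2, and the label of $K$ adds 1. If $f(x)$ is foreign, (a) applies. This proves the claim. Before the merges, therefore,
$$T_S\ge3+\gamma(F(S)-1)\ge2+\gamma(F(S)+1).$$

*Case II. Every region misses a side.* Color the nodes as follows.

1. A node with a label in $S$ takes that label as its color.
2. If a region is adjacent to all three labels of $S$, choose a side $v_j=0$ that it misses and color the whole region $j$.
3. For any other region, choose a label $j\in S$ not adjacent to it. Give each of its nodes $v$ a color $i\ne j$ with $v_i>0$. This is possible because $v$ is not a corner.

As $S$ is proper, Sperner's lemma yields a cell with all three colors. The foreign nodes of this cell lie in a single region. That region cannot fall under rule 3, since the cell would then lack color $j$.

So either the cell has labels $1,2,3$, or exactly one of its nodes lies in a region colored by rule 2. In the latter case, merge the label of that region into its color, which is an adjacent label. In both cases we obtain a cell with labels $1,2,3$. Now merge away the remaining foreign labels, making $F(S)$ merges in all.

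A box containing the cell costs at least 2. One of the other two boxes has a center different from the label of $x$, and so costs at least 1. By (a) and (b), the final labeling has $T_S\ge2+\gamma$. Adding back the merges by (c) completes the proof. □

### 4.3 Boxes That Reach the Opposite Face

For $|S|=m\ge2$, let $Q_S$ be the average of $\operatorname{cost}_f(B_i(x))$ over all pairs $i\in S$, $x\in D_{S-i}$. Each of these boxes has price 1. For $m=2$ both boxes equal $D_S$, so
$$Q_S=1+F(S)\qquad(|S|=2).\tag{2}$$
In larger faces, boxes with only two labels force other boxes to have at least three.

**LEMMA 2.** *Let $S$ be proper, $|S|=m\ge3$, and $\bar c=\frac1m\sum_{i\in S}c(S-i)$. Then*
$$Q_S\ge1+\Bigl(1-\frac2m\Bigr)\bar c-\frac{m^2}{n},\tag{3}$$
$$Q_S\ge1+\bar c-\frac2m\,c(S)-\frac{m^2}{n}.\tag{4}$$

PROOF. We count boxes as pairs $(i,x)$. There are $m\binom{n+m-2}{m-2}$ of them. For a box with center $i$, let $L$ be the set of labels of $S-i$ that occur in it. Call the box *clean* if it has no label foreign to $S$, and *pure* if it is clean and $|L|=1$.

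*Step 1.* We show that a uniformly random box satisfies
$$\frac2m\,\mathbb E\binom{|L|}2\ \ge\ \frac{m-2}m\Pr[\text{pure}]-\frac{m^2}n.\tag{5}$$

Fix a pair $\{i,j\}\subset S$, a third element $l\in S$, and values $z$ for the other $m-3$ coordinates in $S$, with sum $|z|\le n$. Consider the pure boxes with label set $\{i,j\}$ whose point $x$ agrees with $z$. Each is determined by its center, which is $i$ or $j$, and by $x_l$. Suppose there is at least one, and let $d$ be the largest value of $x_l$ among them. Their number is at most $2(d+1)$.

Such a box with $x_l=d$ contains all nodes of $D_S$ that agree with $z$ and have $v_l=d$. These nodes form a path. By properness, its end with $v_i=0$ has label $j$, and its end with $v_j=0$ has label $i$. So two adjacent nodes on the path have labels $i$ and $j$. Their coordinatewise maximum $r$ satisfies
$$r_i+r_j=n-|z|-d+1.$$

Now consider boxes $B_l(x')$ with $x'\in D_{S-l}$ agreeing with $z$. Such a box contains both nodes if $x'_i\ge r_i$ and $x'_j\ge r_j$. Since $x'_i+x'_j=n-|z|$, there are $d$ such choices of $x'$.

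Thus the number of boxes with center $l$ that agree with $z$ and have $i,j\in L$ is at least half the number of pure boxes under consideration, minus 1. This also holds when there are no such pure boxes.

Sum over $\{i,j\}$, $l$, and $z$. Each pure box is considered $m-2$ times, so
$$\sum_{\text{boxes}}\binom{|L|}2\ \ge\ \frac{m-2}2\,\#\{\text{pure boxes}\}-\binom m2(m-2)\binom{n+m-3}{m-3}.$$
Divide by the number of boxes and multiply by $2/m$. This gives (5).

*Step 2.* Every box satisfies
$$\operatorname{cost}_f-1\ \ge\ \mathbf 1[L\ne\emptyset]-\frac2m\mathbf 1[\text{clean}]+\frac2m\binom{|L|}2-\frac{m-2}m\mathbf 1[\text{pure}].\tag{6}$$
To check this, write $t=|L|\le m-1$.

- If $t=0$, properness makes $f(x)$ foreign. The cost is at least 1, and the right side is 0.
- If $t\ge1$ and the box is not clean, the left side is at least $t\ge1+t(t-1)/m$.
- If the box is pure, both sides are 0.
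- If the box is clean and $t\ge2$, then (6) reduces to $m(t-2)\ge(t+1)(t-2)$, which holds.

Put $a=\Pr[L\ne\emptyset]$ and $q=\Pr[\text{clean}]$. Averaging (6) and using (5) gives
$$Q_S\ge1+a-\frac2m\,q-\frac{m^2}n.$$
We have $a\ge\bar c$, because each box contains its point $x$. We have $q\le a$ by the case $t=0$ above. These facts give (3).

*Step 3.* For (4), it remains to show that $q\le c(S)$. Fix $i$ and choose $y$ uniformly in $D_S$. Given $y_i$, the other $m-1$ coordinates are uniform among the nonnegative integer vectors with sum $n-y_i$.

Move the units of coordinate $i$ to the other coordinates one at a time. Each unit goes to coordinate $j$ with probability proportional to the current value of that coordinate plus 1. This is Pólya's urn rule, and it preserves uniformity: a vector with sum $\sigma+1$ receives from its predecessors a total transition probability of $(\sigma+1)/(\sigma+m-1)$, which does not depend on the vector.

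The process therefore ends at a uniform point $x\in D_{S-i}$, and $y\in B_i(x)$. If that box is clean, then $f(y)\in S$. Hence $q\le c(S)$. □

## 5. COMPLEXITY OF APPROXIMATE DATA ALLOCATION

Let $T$ be the average of $T_S$ over all triples, and let $Q_m$ be the average of $Q_S$ over all $m$-sets. As functions of $f$, these are the total transmission costs of box graphs with prices 2 and 1, respectively. Any nonnegative rational combination of them is again the cost of a box graph.

At most a fraction $s_3$ of the triples are improper. Lemma 1 and (1) therefore give
$$T\ge2+\gamma\Bigl(1+F_3-\frac{3F_2}{k-2}\Bigr).\tag{7}$$

### 5.1 A Given Number of Sites

**THEOREM 2.** *Assume Hypothesis UG. For every fixed $k\ge3$ and every $\rho$ with $1\le\rho<4(k-1)/(3k-2)$, it is NP-hard to approximate within $\rho$ the minimum total transmission cost of a nonredundant allocation to $k$ sites, using static schedules with forking graphs. The size of the forks can be bounded in terms of $k$ and $\rho$.*

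PROOF. First, every set $S$ of size 4 satisfies
$$Q_S\ge\frac32-\frac18\sum_{i\in S}F(S-i)-\frac58\,s(S)-\frac{16}n.\tag{8}$$
If $S$ is proper, this follows from (3) and $c(S-i)\ge1-F(S-i)$.

Suppose instead that $s=s(S)\ge1$. For $4-s$ of the centers $i$, label $i$ does not occur on $D_{S-i}$, so all boxes with that center cost at least 1. Thus $Q_S\ge1-s/4$. Since $\sum_iF(S-i)\ge s$, the right side of (8) is at most $3/2-3s/4\le1-s/4$. This proves (8).

For $k\ge4$, averaging (8) and using (1) yields
$$Q_4\ge\frac32-\frac{k+2}{2(k-3)}F_3-\frac{16}n.\tag{9}$$

Let $G$ be the box graph with cost $\omega_2Q_2+T+\omega_4Q_4$, where
$$\omega_2=\frac{3\gamma}{k-2},\qquad\omega_4=\frac{2\gamma(k-3)}{k+2}.$$
For $k=3$ the last term is omitted, and $F_3=0$. When (2), (7), and (9) are added with these weights, the terms in $F_2$ and $F_3$ cancel. Hence
$$\mathrm{OPT}(G)\ge\omega_2+2+\gamma+\omega_4\Bigl(\frac32-\frac{16}n\Bigr),\qquad P(G)=\omega_2+2+\omega_4.$$
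As $n\to\infty$ we have $\gamma\to1/2$, and the quotient of these two expressions tends to
$$\frac{3(k+2)+5(k^2-4)+3(k-2)(k-3)}{3(k+2)+4(k^2-4)+2(k-2)(k-3)}
=\frac{4(k-1)(2k-1)}{(3k-2)(2k-1)}=\alpha_k.$$
Choose $n$ so that the quotient exceeds $\rho$, and apply Theorem 1. □

**COROLLARY 1.** *Assume Hypothesis UG and P ≠ NP. For every $k\ge3$, some ratio achievable in polynomial time when all transmissions are ordinary edges is not achievable when forking graphs are allowed.*

PROOF. Compare $\alpha_k$ with the Multiway Cut ratios in Table I. These are taken from [9, 13] for $k=3$ and from [4, Table 2] otherwise. □

**Table I. Achievable Ratios Without Forks and Hardness Bounds With Forks**

| $k$ | 3 | 4 | 5 | 6 | 7 | 8 | $\ge9$ |
|---|---|---|---|---|---|---|---|
| Edges only | 12/11 | 1.1489 | 1.1837 | 1.2149 | 1.2399 | 1.2499 | 1.2787 |
| $\alpha_k$ | 8/7 | 1.2 | 1.2307… | 1.25 | 1.2631… | 1.2727… | $\ge1.28$ |

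### 5.2 Many Sites

The numbers $\alpha_k$ increase to $4/3$. Faces of higher dimension carry the bound past this limit.

**THEOREM 3.** *Assume Hypothesis UG, and let $1\le\rho<1+8/(3\mathrm e^2+1)$. For every sufficiently large fixed $k$, it is NP-hard to approximate within $\rho$ the allocation problem with $k$ sites and forking graphs.*

PROOF. Fix $M\ge4$ and $n$, and let $o(1)$ denote terms that tend to 0 as $k\to\infty$, uniformly in $f$.

A face $D_S$ with $|S|\le M$ has at most $(n+1)^M$ nodes, and hence at most that many foreign labels. By (1), the fraction of improper $m$-sets is $o(1)$ for $3\le m\le M$. The right side of (4) never exceeds 2, so averaging gives
$$Q_m\ge1+c_{m-1}-\frac2m\,c_m-\frac{M^2}n-o(1)\qquad(4\le m\le M).$$
From (7) and $F_3\ge1-c_3$ we also obtain
$$T/\gamma\ge2/\gamma+2-c_3-o(1).$$

Put $w_m=6\cdot2^{m-4}/(m-1)!$. Then $w_4=1$ and $w_{m+1}=(2/m)w_m$. Let $W_M=\sum_{m=4}^Mw_m$, and let $G$ be the box graph with cost $T/\gamma+\sum_{m=4}^Mw_mQ_m$.

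The terms in $c_3,\dots,c_{M-1}$ cancel, and $c_M\le1$. Hence
$$\frac{\mathrm{OPT}(G)}{P(G)}\ge\frac{2/\gamma+2+W_M-w_{M+1}-W_MM^2/n-o(1)}{2/\gamma+W_M}.$$

As $M\to\infty$, we have $w_{M+1}\to0$ and
$$W_M\to W=\frac34\sum_{j\ge3}\frac{2^j}{j!}=\frac34(\mathrm e^2-5).$$
Choose $M$ large, then $n$ large, and then any sufficiently large $k$. The lower bound on the quotient comes arbitrarily close to
$$\frac{6+W}{4+W}=1+\frac8{3\mathrm e^2+1}.$$
Theorem 1 completes the proof. □

## 6. APPROXIMATE DATA ALLOCATION FOR THREE SITES

In this section $k=3$, the processing-schedules graph is arbitrary, and forks may have any size.

### 6.1 Algorithm *three_site_allocation*

A *fractional allocation* gives each node $v$ a nonnegative vector $x^v\in\mathbb R^3$ with coordinate sum 1. The node $PhS_i$ receives the $i$th unit vector. For a fork $Z$, put
$$u_i=\max_{v\in Z}x^v_i,\qquad \ell_i=\min_{v\in Z}x^v_i,\qquad y_Z=\max\Bigl\{\sum_iu_i-1,\ 1-\sum_i\ell_i\Bigr\}.$$

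Minimizing $\sum_Zw_Zy_Z$ is a linear program of polynomial size: treat $u_i,\ell_i,y_Z$ as variables and replace their definitions by inequalities. An ordinary allocation $f$ has $y_Z=\operatorname{cost}_f(Z)$. The optimum of the program is therefore at most $\mathrm{OPT}(G)$.

The algorithm in Figure 1 rounds an optimal solution using the thresholds of Table II.

**Table II. Rounding Thresholds**

| Row | Probability | First site | Second site | Third site |
|---|---|---|---|---|
| 1 | 1/7 | $2t$ | $1/2+t$ | $1/2-3t$ |
| 2 | 2/7 | $1/2+t$ | $2t$ | $1/2-3t$ |
| 3 | 1/7 | $1/3+t$ | $1/3+t$ | $1/3-2t$ |
| 4 | 3/7 | $2/3+2t$ | $2/3+2t$ | none |

```
proc three_site_allocation(G):
begin
  compute an optimal fractional allocation x;
  choose independently:
    a uniformly random order (i1, i2, i3) of the sites,
    a row of Table II with the listed probability,
    a number t uniform in (0, 1/6);
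  read the thresholds r[i1], r[i2] from the chosen row;
  for each node v do
    if   x[v][i1] > r[i1] then f(v) := i1
    elif x[v][i2] > r[i2] then f(v) := i2
    else f(v) := i3 fi
  od;
  return f
end
```

Fig. 1. Algorithm *three_site_allocation*.

All thresholds lie strictly between 0 and 1, so each physical site receives its own label. The threshold of the third site is used only in the analysis. In rows 1–3 the three thresholds sum to 1.

### 6.2 Optimality Results Concerning the Algorithm

Write $r_i$ for the threshold of site $i$, and $i\prec j$ if $i$ precedes $j$ in the chosen order. For $i\ne j$, define
$$\Lambda(a,b)=\Pr[\,i\prec j,\ r_i<a,\ r_j<b\mid\text{rows 1–3}\,].$$
By symmetry this does not depend on $i$ and $j$.

**LEMMA 3.** *Conditional on rows 1–3, each $r_i$ is uniform on $(0,2/3)$. Moreover, if $0\le a\le1$, $b,b'\ge0$, and $b+b'\ge1-a$, then*
$$\Lambda(a,b)+\Lambda(a,b')\ge\min\{a/2,\ 1-a\}.$$

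PROOF. The conditional row probabilities are $1/4,1/2,1/4$.

Rows 1 and 2 contribute to the density of $r_i$ the amounts $3/4$ on $(0,1/3)$, $3/2$ on $(1/2,2/3)$, and $1/2$ on $(0,1/2)$. Row 3 contributes $1$ on $(1/3,1/2)$ and $1/4$ on $(0,1/3)$. The total is $3/2$ on $(0,2/3)$, as required.

The sites $i,j$ occupy a given ordered pair of positions with probability $1/6$, and $t$ has density 6. On the event $i\prec j$, the pair $(r_i,r_j)$ thus takes the following forms, each with the indicated weight times $dt$.

| $(r_i,r_j)$ | Weight |
|---|---|
| $(2t,\ 1/2+t)$ | 1/4 |
| $(2t,\ 1/2-3t)$ | 3/4 |
| $(1/2+t,\ 2t)$ | 1/2 |
| $(1/2+t,\ 1/2-3t)$ | 3/4 |
| $(1/3+t,\ 1/3+t)$ | 1/4 |
| $(1/3+t,\ 1/3-2t)$ | 1/2 |

In each line the weight equals $\frac14|dr_j/dt|$. Let $t_1,t_2,t_3$ be the numbers $a/2$, $a-1/2$, $a-1/3$, each truncated to $[0,1/6]$. Then $4\Lambda(a,b)$ is the sum of the lengths of the intersections of $(0,b)$ with
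$$I_1=(\tfrac12-3t_1,\tfrac12+t_1),\quad I_2=(0,2t_2),\quad I_3=(\tfrac12-3t_2,\tfrac12),\quad I_4=(\tfrac13-2t_3,\tfrac13+t_3).$$
The intersections of these intervals with $J=(0,1-a)$ are as follows.

| Range of $a$ | $I_1\cap J$ | $I_2\cap J$ | $I_3\cap J$ | $I_4\cap J$ | Sum of lengths |
|---|---|---|---|---|---|
| $[0,1/3]$ | $(\frac{1-3a}2,\frac{1+a}2)$ | $\emptyset$ | $\emptyset$ | $\emptyset$ | $2a$ |
| $[1/3,1/2]$ | $J$ | $\emptyset$ | $\emptyset$ | $(1-2a,a)$ | $2a$ |
| $[1/2,2/3]$ | $J$ | $(0,2a-1)$ | $(2-3a,1-a)$ | $J$ | $2a$ |
| $[2/3,1]$ | $J$ | $J$ | $J$ | $J$ | $4(1-a)$ |

In every row, the family of intervals is invariant under reflection in the midpoint of $J$. Hence, for $0\le b\le1-a$,
$$\Lambda(a,b)+\Lambda(a,1-a-b)=\Lambda(a,1-a)=\min\{a/2,\ 1-a\}.$$
The stated inequality follows because $\Lambda$ is nondecreasing in its second argument. □

**THEOREM 4.** *For three sites and static schedules with arbitrary forking graphs, an allocation of cost at most $\frac87\mathrm{OPT}(G)$ can be computed in deterministic polynomial time.*

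PROOF. Fix a fork $Z$. We show that its expected cost is at most $\frac87y_Z$. We ignore the event, of probability zero, that a threshold equals a coordinate of some node.

*Rows 1–3.* A node placed at site $j$ has $x^v_j>r_j$. For the third site this follows because the thresholds sum to 1. So $Z$ can use site $j$ only if $r_j<u_j$.

Further, $Z$ does not use $j$ if some $i\prec j$ has $r_i<\ell_i$. When $r_j<u_j$, at most one of the other two sites $i,i'$ has its threshold below its minimum. Otherwise we would have $u_j\le1-\ell_i-\ell_{i'}<r_j$. Therefore
$$|f(Z)|\le\sum_j\mathbf 1[r_j<u_j]-\sum_i\sum_{j\ne i}\mathbf 1[i\prec j,\ r_i<\ell_i,\ r_j<u_j].$$

If $j,j'$ are the sites other than $i$, a node attaining $\ell_i$ shows that $u_j+u_{j'}\ge1-\ell_i$. By Lemma 3, the conditional expected cost is at most
$$\frac32\sum_i\min\{u_i,\tfrac23\}-1-\sum_i\min\{\ell_i/2,\ 1-\ell_i\}.\tag{10}$$

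*Row 4.* The common threshold $\theta$ is uniform on $(2/3,1)$, and no node has two coordinates above it. If one of the first two sites has $\ell_i>\theta$, the whole fork goes there and costs nothing. Otherwise its cost is at most the number of sites $i$ among the first two with $\ell_i\le\theta<u_i$.

Each site is among the first two with probability $2/3$. Writing $z^+=\max\{z,0\}$, the conditional expected cost is at most
$$2\sum_i\bigl[(u_i-\tfrac23)^+-(\ell_i-\tfrac23)^+\bigr].\tag{11}$$

Take $4/7$ of (10) and $3/7$ of (11). For $0\le\ell\le1$ we have
$$\tfrac47\min\{\ell/2,\ 1-\ell\}+\tfrac67(\ell-\tfrac23)^+=\tfrac27\ell.$$
It follows that
$$\mathbb E\operatorname{cost}_f(Z)\le\frac67\Bigl(\sum_iu_i-1\Bigr)+\frac27\Bigl(1-\sum_i\ell_i\Bigr)\le\frac87\,y_Z.$$
Summing with the weights $w_Z$ gives expected total cost at most $\frac87\mathrm{OPT}(G)$.

To remove the randomness, fix an order and a row. As $t$ varies, the allocation changes only when a threshold passes a coordinate of a node. The number of these breakpoints is linear in the number of nodes. Try one value of $t$ from each resulting open interval, for every order and row, and keep the cheapest allocation. □

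**COROLLARY 2.** *Assume Hypothesis UG and P ≠ NP. For three sites and static schedules with forking graphs, the smallest constant approximation ratio achievable in polynomial time is exactly $8/7$.*

PROOF. Combine Theorems 2 and 4. □

## SUMMARY

Under the Unique Games hypothesis, Apers's NP-completeness theorem strengthens to hardness of approximation below $4(k-1)/(3k-2)$ for each fixed $k\ge3$, and below $1.3453\ldots$ for sufficiently many sites. These bounds rely on forking graphs, and for every $k\ge3$ they exceed ratios known to be achievable without them. For three sites a deterministic algorithm attains the bound $8/7$. The exact threshold for four or more sites remains open.

## APPENDIX: Proof of Theorem 1

The reduction follows the method of [11, 15].

*Analytic tools.* Let $\mu$ be a distribution with full support on a finite set $\Omega$. A function $g:\Omega^R\to[0,1]$ has an orthogonal (Efron–Stein) decomposition $g=\sum_{U\subseteq[R]}g_U$ with respect to $\mu^R$. Its low-degree influences are
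$$\operatorname{Inf}^{\le d}_r(g)=\sum_{U\ni r,\ |U|\le d}\|g_U\|_2^2.$$
Each is convex in $g$ and at most 1, and their sum over $r$ is at most $d$.

A *$\delta$-noisy pair* $(z,z')$ is obtained by drawing $z$ from $\mu^R$ and resampling each coordinate independently with probability $\delta$. Put $\operatorname{Stab}(g)=\mathbb E[g(z)g(z')]$. We use the following theorem of Mossel, O'Donnell, and Oleszkiewicz [17, Theorem 4.4].

> For fixed $\mu$, $\delta\in(0,1)$, and $\varepsilon>0$, there are $d$ and $\tau>0$ such that the following holds for all $R$. If $g:\Omega^R\to[0,1]$ has mean $p$ and $\operatorname{Inf}^{\le d}_r(g)\le\tau$ for all $r$, then $\operatorname{Stab}(g)\le\Pr[X\le t,\ Y\le t]+\varepsilon$. Here $X,Y$ are jointly normal standard variables with correlation $1-\delta$, and $\Pr[X\le t]=p$.

Write $Y=(1-\delta)X+\sqrt{2\delta-\delta^2}\,N$, with $N$ an independent standard normal variable. If $t-\sqrt\delta\le X\le t$ and $N>|t|+2$, then $Y>t$. Thus, for each $\beta\in(0,1/2)$, there is a $\kappa=\kappa(\beta)>0$, independent of $\delta$, such that
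$$\Pr[X\le t<Y]\ge2\kappa\sqrt\delta\qquad\text{whenever }\beta\le p\le1-\beta.$$
Taking $\varepsilon=\kappa\sqrt\delta$, we conclude that
$$\beta\le p\le1-\beta\ \text{ and }\ \max_r\operatorname{Inf}_r^{\le d}(g)\le\tau
\quad\Longrightarrow\quad p-\operatorname{Stab}(g)\ge\kappa\sqrt\delta.\tag{12}$$

*Local allocations of a box.* For $v\in D$, let $\mu_v$ be the distribution $v/n$ on $\Omega_v=\{i:v_i>0\}$.

For each fork $Z=B_i(x)$ of $G$, divide $[n]$ into blocks of sizes $x_1,\dots,x_k$. For $v\in Z$, define $\sigma_{Z,v}:[n]\to\Omega_v$ as follows. For each $j\ne i$, it maps the first $v_j$ elements of block $j$ to $j$. It maps all remaining elements to $i$.

For uniform $\xi\in[n]$, the label $\sigma_{Z,v}(\xi)$ has distribution $\mu_v$. If $\xi$ is in block $j$, all nodes of $Z$ receive labels in $\{i,j\}$. The expected cost of this labeling of $Z$ is therefore at most its price $(n-x_i)/n$.

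*Parameters.* Let $O=\mathrm{OPT}(G)$ and $P=P(G)$. Choose constants in the following order.

1. Take $0<\beta<1/|D|$ so small that $(1-2\beta)(1-|D|\beta)\,O>\rho\,(P+2\beta)$.
2. Take $\delta\in(0,1)$ with $\delta^{1/4}$ rational, $|D|\delta^{1/4}\le\beta$, and $O\delta^{1/4}/\kappa\le\beta$. Put $K=\delta^{-3/4}$.
3. Take $d$ and $\tau$ such that (12) holds for each of the finitely many $\mu_v$ with $v$ not a corner.
4. Take $\eta\in(0,1/2)$ with $2K|D|\eta\le\beta$ and $4dk|D|\eta/\tau^2\le\beta$.

Let $R$ be supplied by Hypothesis UG for this $\eta$.

*Construction.* Given a unique game, we build a processing-schedules graph $G'$. Throughout, $(a,b)$ denotes a uniformly random edge of the game, with $a$ on the left side.

The nodes of $G'$ are the triples $(b,v,z)$, where $b$ is a right vertex, $v\in D$, and $z\in\Omega_v^R$. All triples in which $v$ is corner $i$ are identified with $PhS_i$. There are two kinds of transmissions.

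- For each fork $Z$ of $G$, draw $b$ and a uniform $\xi\in[n]^R$. Form the fork
$$\{(b,v,z^v):v\in Z\},\qquad z^v_r=\sigma_{Z,v}(\xi_r).$$
Each outcome receives weight $w_Z$ times its probability.
- For each $v\in D$, draw $a$, two independent uniform neighbors $b,b'$ of $a$, and a $\delta$-noisy pair $(z,z')$ for $\mu_v$. Join $(b,v,z\circ\pi_{ab})$ and $(b',v,z'\circ\pi_{ab'})$ by an edge, where $(z\circ\pi)_r=z_{\pi(r)}$. Each outcome receives weight $K$ times its probability. Loops cost nothing and are omitted.

The graph $G$ and all parameters are fixed, so the construction takes polynomial time. Every fork has at most $|D|$ nodes.

*Games of value at least $1-\eta$.* Let $\lambda$ be an optimal assignment, and allocate $(b,v,z)$ to site $z_{\lambda(b)}$. Transmissions of the first kind cost at most $P$.

The ends of an edge of the second kind have the same label if $(a,b)$ and $(a,b')$ are both satisfied and coordinate $\lambda(a)$ was not resampled. Hence
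$$\mathrm{OPT}(G')\le P+K|D|(2\eta+\delta)\le P+2\beta.$$

*Games of value at most $\eta$.* We show that every allocation $f$ of $G'$ costs at least $(1-2\beta)(1-|D|\beta)\,O$. We may assume that its cost is at most $O$. Define
$$f_{bvi}(z)=\mathbf 1[f(b,v,z)=i],\qquad g_{avi}(z)=\mathbb E_{b\mid a}\,f_{bvi}(z\circ\pi_{ab}),\qquad p_{avi}=\mathbb E_z\,g_{avi}(z).$$
Transmissions of the second kind cost exactly
$$K\,\mathbb E_a\sum_{v,i}\bigl(p_{avi}-\operatorname{Stab}(g_{avi})\bigr),\tag{13}$$
and every summand is nonnegative.

Call $a$ *decided* if no $p_{avi}$ lies in $[\beta,1-\beta]$. For each undecided $a$, fix a pair $(v,i)$ with $p_{avi}$ in this interval. This $v$ is not a corner. There are two possibilities.

I. All low-degree influences of $g_{avi}$ are at most $\tau$. By (12) and (13), such vertices $a$ have total probability at most $O/(K\kappa\sqrt\delta)\le\beta$.

II. Some coordinate $r$ has $\operatorname{Inf}_r^{\le d}(g_{avi})>\tau$. Set $\lambda(a)=r$. For each $b$, list the coordinates whose low-degree influence on at least one function $f_{bv'i'}$ is at least $\tau/2$. The list has at most $2dk|D|/\tau$ entries. Choose $\lambda(b)$ uniformly from it, and assign all remaining vertices arbitrarily.

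By convexity,
$$\mathbb E_{b\mid a}\operatorname{Inf}^{\le d}_{\pi_{ab}^{-1}(r)}(f_{bvi})>\tau.$$
So $\pi_{ab}^{-1}(r)$ is listed for at least a fraction $\tau/2$ of the neighbors $b$. The assignment therefore satisfies an expected fraction of at least $\tau^2/(4dk|D|)$ of the edges at $a$. Since the game has value at most $\eta$, such vertices $a$ have total probability at most $4dk|D|\eta/\tau^2\le\beta$.

Thus $a$ is decided with probability at least $1-2\beta$. Fix a decided $a$. Since $\sum_ip_{avi}=1$ and $k\beta\le|D|\beta<1$, each $v$ has a label $f_a(v)$ with $p_{a,v,f_a(v)}>1-\beta$. Corners receive their own labels, so $f_a$ is an allocation of $G$.

Conditional on this $a$, consider the random fork derived from $Z$. Each $z^v$ has distribution $\mu_v^R$ and is independent of $b$. Permuting coordinates preserves that distribution. Hence $(b,v,z^v)$ has label $f_a(v)$ with probability greater than $1-\beta$.

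With probability at least $1-|D|\beta$, this holds for all $v\in Z$ at once, and the fork then costs $\operatorname{cost}_{f_a}(Z)$. As $f_a$ has total cost at least $O$, summing over the forks gives
$$\mathrm{OPT}(G')\ge(1-2\beta)(1-|D|\beta)\,O>\rho\,(P+2\beta).$$
An algorithm with ratio $\rho$ would therefore distinguish the two kinds of games. □
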